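\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\defeq}{\coloneqq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\code}{\mathcal{C}}

\begin{document}

\title{The Second-Order Term in the Zero-Error Capacity\\of Parallel Channels with Arbitrary Skews}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero-error capacity of $n$ parallel asynchronous lines obeying the no switch assumption is known to approach $\log_2\phi$ bits per line as $n$ grows, where $\phi$ is the golden ratio. We show that it is below this limit for every $n$, and that it equals $\log_2\phi-\frac{\log_2 n}{2n}+O(1/n)$. The same holds, with another constant in place of $\phi$, when any fixed number of consecutive transmissions can mix. For zero-latency codes we also find the coefficient of $1/n$, and we show that for large $n$ a latency of one transmission allows strictly higher rates.
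\end{abstract}

\section{Introduction}

Let $C_m(n)$ be the zero-error capacity, in bits per line and per transmission, of $n$ asynchronous lines on which up to $m+1$ consecutive transmissions can mix. The case $m=1$ is the channel with an arbitrary number of skews of Engelberg and Keren \cite{ek}. They constructed a zero-latency scheme of asymptotic rate $\log_2\phi\approx0.6942$, where $\phi=\frac12(1+\sqrt5)$, proved the upper bound $0.7248$, and also gave bounds for large $m$. Kova\v{c}evi\'c \cite{kov} closed the gap for $m=1$ by computing the capacity of the auxiliary $(1,w)$-channel, which yields
\begin{equation}
\label{eq:known}
C_1(n)\le\log_2\phi,\qquad \lim_{n\to\infty}C_1(n)=\log_2\phi .
\end{equation}

The converse in \eqref{eq:known} supplies the receiver with a clock, after which the lines can be treated separately. For general $m$, a clocked line is the shift channel of \cite{kp,kst}. Its zero-error capacity is $\log_2 r$, where $r>1$ is the root of
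\[
r^{m+1}=r^m+1 .
\]
Clocked lines attain $\log_2 r$ for every $n$, so this method cannot tell how much is lost by having no clock. We prove that, for every fixed $m\ge1$, the loss is positive for all $n$ and amounts to $\frac12\log_2 n+O(1)$ bits per transmission (Theorem~\ref{thm:main}). For zero-latency codes we determine the loss up to $o(1)$ (Theorem~\ref{thm:zero}), and we show that it can be reduced by a constant if the decoder waits for one more transmission (Theorem~\ref{thm:one}). The $O(1)$ term for codes of unrestricted latency is not determined here.

Since our results concern finite $n$, we spell out the model. Put $b\defeq m+1$. An input of length $w$ is a binary $n\times w$ array $\bx$. Its $i$'th column is identified with the set $X_i\subseteq\{1,\ldots,n\}$ of lines on which a pulse is sent at time $i$, and $X_i=\emptyset$ for $i>w$. An \emph{output} of $\bx$ is the list of the line labels of all its pulses, taken in any order such that
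\begin{itemize}
\item pulses on the same line keep their order, and
\item a pulse sent at time $i$ precedes every pulse sent at time $i+b$ or later.
\end{itemize}
For $m=1$ the second condition is the no switch assumption. The receiver sees the list and nothing else. A code is \emph{zero-error} if no two codewords have a common output, and $C_m(n)$ is the limit superior, as $w\to\infty$, of $\frac1{nw}\log_2|\code|$ for the largest such codes $\code$.

A code has \emph{latency $d$} if $X_1,\ldots,X_i$ are known as soon as the pulses of $X_1,\ldots,X_{i+d}$ have arrived. Precisely, if a prefix of an output of $\bx\in\code$ contains all these pulses and is also a prefix of an output of $\bx'\in\code$, then $X'_j=X_j$ for $j\le i$. Such codes are zero-error, and we write $C^{(d)}_m(n)$ for the corresponding capacity. Our converses allow empty transmissions, while our constructions do not use them.

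Terms of the form $\frac12\log_2 n$ are familiar from Sperner's theorem, which bounds the size of delay-insensitive codes because these are antichains \cite{verhoeff}; codes for pipelined transmission with limited skew go back to Blaum and Bruck \cite{bb}. Here the difficulty is to obtain such a term at every transmission while keeping the exact first-order term $\log_2 r$. The rounding map of \cite{kov,kst} does not serve this purpose, because no two points of its range differ by a shift of one pulse by one slot. We replace it by a fractional covering, in the sense of Shannon \cite{shannon}, that admits such shifts. We then apply the random ordering argument of Lubell \cite{lubell}, in the form used for the set-pair inequality of Bollob\'as \cite{bollobas}, at all times simultaneously.

We use Hoeffding's lemma and inequality \cite{hoeffding}, and the following form of the local limit theorem (see \cite{pitman}). If $S$ is a sum of independent Bernoulli variables and has variance $V\to\infty$, then $\max_k\Pr\{S=k\}$ is $(1+o(1))(2\pi V)^{-1/2}$, and so is $\Pr\{S=k\}$ for $k=\E S+O(1)$.

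\section{The results}

Throughout, $m\ge1$ is fixed, all unspecified constants depend on $m$ only, and
\[
p\defeq r^{-1},\qquad q\defeq r^{-b}=1-p,\qquad \sigma^2\defeq\frac{pq}{1+mq}.
\]

\begin{theorem}
\label{thm:main}
For every $m\ge1$ there are constants $c_1,c_2>0$ such that, for all $n\ge1$,
\[
\frac{\log_2(1+c_1n)}{2n}\le \log_2 r-C_m(n)\le\frac{\log_2(1+c_2n)}{2n}.
\]
\end{theorem}

The first inequality, which is the converse, rests on three lemmas. Two of them concern a single line.

The \emph{level} of a $1$ in a binary string $x$ is the number of zeros to its left; this is the integer representation used in \cite{kov,kst}. For $v\in\mathbb Z$, let $k_v(x)$ be the number of ones at level $v$, and let $K_v(x)\defeq\sum_{u\le v}k_u(x)$. We number the zeros from $0$, so that zero number $v$ is preceded by $K_v(x)$ ones. Level $v$ is \emph{crowded} if it is nonempty and so is one of the levels $v+1,\ldots,v+m$. Let $\gamma(x)$ count the crowded levels of $x$.

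For $x\in\{0,1\}^w$ and $y\in\{0,1\}^{w+m}$, write $x\leadsto y$ if the two strings have the same weight and, for each $j$, the $j$'th one of $y$ lies between $0$ and $m$ positions to the right of the $j$'th one of $x$. Equivalently,
\begin{equation}
\label{eq:box}
K_{v-m}(x)\le K_v(y)\le K_v(x)\quad\text{for all }v .
\end{equation}
With $\bar v\defeq v\bmod b$, define
\[
\alpha_v(0)\defeq1,\qquad \alpha_v(k)\defeq\frac1b\Big(\frac{\bar v+1}{b}\Big)^{k-1}\quad(k\ge1),
\]
and for each \emph{phase} $\theta\in\{0,\ldots,m\}$ put
\[
Q_\theta(y)\defeq\prod_v\alpha_{v+\theta}\big(k_v(y)\big),\quad
N_\theta(x)\defeq\sum_{y:\,x\leadsto y}Q_\theta(y).
\]
Let $A_v\defeq\sum_{k\ge0}\alpha_v(k)p^k$. Let $P_\theta$ be the law of the first $w+m$ symbols of the random string $1^{k_0}01^{k_1}0\cdots$, where the $k_v$ are independent and $\Pr\{k_v=k\}=\alpha_{v+\theta}(k)p^k/A_{v+\theta}$.

\begin{lemma}
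\label{lem:cover}
For all $x$, $y$ and $\theta$:
\begin{itemize}
\item[(a)] $N_\theta(x)\ge1$, and $\prod_{\theta=0}^m N_\theta(x)\ge(1+b^{-2})^{\gamma(x)}$;
\item[(b)] $Q_\theta(y)\le r^{w+2b}P_\theta(y)$;
\item[(c)] under $P_\theta$, each symbol is $0$ with conditional probability at least $q$, given the preceding symbols.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Add $\theta$ to all levels, and divide the levels into groups $\{gb,\ldots,gb+m\}$. Let $U_1,U_2,\ldots$ be independent and uniform on $\{0,\ldots,m\}$, and let $M_j\defeq\max_{i\le j}U_i$. If the ones of $y$ in a group have levels with residues $\eta_1\le\cdots\le\eta_h$, then the factor of $Q_\theta(y)$ belonging to this group equals $\Pr\{M_j=\eta_j\text{ for all }j\le h\}$.

Let the ones of $x$ in group $g$ have residues $\xi_1\le\cdots\le\xi_k$. A one with residue $\xi$ can either stay in group $g$, at a residue $\ge\xi$, or move to group $g+1$, at a residue $<\xi$. Since order is preserved, the first $h_g$ of them stay and the rest move, for some $0\le h_g\le k$. Fix all the numbers $h_g$. Group $g$ of $y$ then consists of the ones that moved from group $g-1$, whose residues in $x$ were $\xi'_1\le\cdots\le\xi'_f$, followed by the $h_g$ ones that stayed. The total weight of its admissible contents is the probability that $M_j<\xi'_j$ for $j\le f$ and $M_{f+j}\ge\xi_j$ for $j\le h_g$. This is at least $\rho_{h_g}\prod_{j\le f}(\xi'_j/b)$, where
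\[
\rho_h\defeq\Pr\{M_j\ge\xi_j\text{ for all }j\le h\}.
\]
Summing over the $h_g$, we see that $N_\theta(x)$ is at least the product, over the groups of $x$, of the numbers $S_k$, where
\[
S_j\defeq\sum_{h=0}^j\rho_h\prod_{i=h+1}^j\frac{\xi_i}{b}.
\]
We have $S_0=1$, $S_j=(\xi_j/b)S_{j-1}+\rho_j$, and $\rho_j\ge\Pr\{U_1\ge\xi_j\}=1-\xi_j/b$. Hence $S_j\ge1$ by induction.

If $\xi_1<\xi_k$, the event $\{U_1=\xi_1,\,U_2=m\}$ adds $b^{-2}$ to the bound on $\rho_k$, so $S_k\ge1+b^{-2}$. Each crowded level is the first level of a group for one of the phases, and that group has $\xi_1<\xi_k$. This proves (a).

(b) Summing a geometric series gives
\[
A_v=\frac{b-\bar vp}{b-(\bar v+1)p}>1,
\]
so the product of any $b$ consecutive $A_v$ is $1/q=r^b$. If $y$ has weight $h$, the random string begins with $y0$ with probability
\[
\frac{Q_\theta(y)\,p^h}{\prod_{v=0}^{w+m-h}A_{v+\theta}}\ge Q_\theta(y)\,p^h\,r^{-(w+m-h+b)} .
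\]
This implies (b).

(c) Since $\alpha_v(k)$ is nonincreasing in $k$, we have $\Pr\{k_v=k\mid k_v\ge k\}\ge1/\sum_{j\ge0}p^j=q$.
\end{IEEEproof}

Next we introduce a statistic of $y$ that detects pulses whose position is dictated by $x$. The \emph{window at $t$} consists of the $\ell\defeq4b+5$ positions $t-2b-2,\ldots,t+2b+2$. It fits inside $y$ for $t$ in an interval $I$ with $|I|=w-O(1)$. We single out several contents of a window, called \emph{patterns}. Each has a zero at both ends, $b$ inner zeros indexed by $j=0,\ldots,m$, and $3b+3$ ones. With $L_j\defeq t-2(b-j)$ and $R_j\defeq t+2(j+1)$, the inner zeros are placed as follows:
\begin{itemize}
\item in $\pi_s$ ($0\le s\le m$), zero $j$ is at $L_j$ for $j<s$, at $t$ for $j=s$, and at $R_j$ for $j>s$;
\item $\pi_s^+$ ($0\le s\le m$) is the same, except that zero $s$ is at $t+1$;
\item in $\pi'_s$ ($1\le s\le m$), zero $j$ is at $L_j$ for $j<s$, and at $R_j$ for $j\ge s$.
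\end{itemize}
No pattern has two adjacent zeros. Exchanging $\pi_s$ and $\pi_s^+$, which we call a \emph{flip}, moves one pulse between the positions $t+1$ and $t$.

Fix $\theta$ and a family of disjoint windows. Suppose that a window shows a pattern and that its left end is zero number $v-1$ of $y$. It then contributes to $Q_\theta(y)$ the factor
\[
\beta=\prod_{u=v}^{v+b}\alpha_{u+\theta}\big(k_u(y)\big)\ge\kappa\defeq b^{-(3b+3)} .
\]
\emph{Mark} each such window with probability $\kappa/\beta$, independently of the others. Write $\hat y$ for the string together with its marks, and let $Q_\theta(\hat y)$ and $P_\theta(\hat y)$ be $Q_\theta(y)$ and $P_\theta(y)$ multiplied by the probability of the marking. All patterns have the same number of zeros, so $Q_\theta(\hat y)$ \emph{does not change when the pattern in a marked window is replaced by another one}.

For each window, let $T\defeq1$ if it is marked and shows some $\pi_s$, let $T\defeq-1$ if it is marked and shows some $\pi'_s$, and let $T\defeq0$ otherwise. Under $P_\theta$, condition on all symbols and marks to the left of the window. Its first symbol is $0$ with probability at least $q$. Given this, each pattern appears and is marked with the same probability
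\[
\frac{\kappa p^{3b+3}}{\prod_{u=v}^{v+b}A_{u+\theta}}\ge\kappa p^{3b+3}q^2 .
\]
There is one more pattern $\pi_s$ than there are patterns $\pi_s'$, so the conditional mean of $T$ is at least $\tau\defeq\kappa p^{3b+3}q^3$. By Hoeffding's lemma,
\begin{equation}
\label{eq:mgf}
\E_{P_\theta}\big[e^{\tau(\tau/2-T)}\,\big|\,\text{symbols and marks to the left}\big]\le1 .
\end{equation}

A marked window showing $\pi_s$ or $\pi_s^+$ is called \emph{movable}. Given $x\leadsto y$, let $G$ be the indicator that the window is movable and that flipping it destroys the relation $x\leadsto y$. Let $H$ be the indicator that the window is marked and that $x$ has a crowded level in $[v-2m,v+b]$, with $v$ as above. Different windows have different $v$, so the sum of $H$ over the family is at most $3b\,\gamma(x)$.

\begin{lemma}
\label{lem:local}
Fix $x$ and $\theta$, and draw $\hat y$ with probability $Q_\theta(\hat y)/N_\theta(x)$ from the marked strings with $x\leadsto y$. Then $\E[T-G-H]\le0$ for every window of the family.
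\end{lemma}
\begin{IEEEproof}
All three variables vanish if the window is unmarked. Condition on its being marked, and on all symbols and marks outside it. This determines $v$, $H$, $K_{v-1}(y)$ and $K_{v+b}(y)$. The content of the window is uniform on the nonempty set $\Pi$ of patterns that satisfy \eqref{eq:box} at the indices $v,\ldots,v+m$. Since $T\le1$, we may assume that $H=0$.

There is an index $u\in[v,v+m]$ such that the levels $u-m+1,\ldots,u$ of $x$ are empty. Indeed, if $u=v$ fails, then some level $j\in[v-m+1,v]$ is nonempty; it is not crowded, so $u=j+m$ works. By \eqref{eq:box}, every pattern in $\Pi$ has
\begin{equation}
\label{eq:cut}
K_u(y)=K_{u-m}(x)=K_u(x),
\end{equation}
which fixes the position of the inner zero $s\defeq u-v$.

We claim that there is no other restriction. A pattern in $\Pi$ has no adjacent zeros, so $K_{u-1}(y)<K_u(y)<K_{u+1}(y)$. Together with \eqref{eq:box} and \eqref{eq:cut}, this shows that the levels $u-m$ and $u+1$ of $x$ are nonempty. As $H=0$, the levels $u-2m,\ldots,u-m-1$ and $u+2,\ldots,u+b$ are empty. Therefore, for $u<j\le v+m$,
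\[
K_{j-m}(x)=K_u(x),\quad K_j(x)=K_{u+b}(x)\ge K_{v+b}(y),
\]
and for $v\le j<u$,
\[
K_j(x)=K_u(x),\quad K_{j-m}(x)=K_{u-2m-1}(x)\le K_{v-1}(y).
\]
In both cases, \eqref{eq:box} at the index $j$ follows from \eqref{eq:cut} and the monotonicity of $K_j(y)$ in $j$. This proves the claim.

Thus $\Pi$ consists of all the patterns in which zero $s$ has one given position. If this position is $L_s$, then $\Pi$ contains $\pi_j$ and $\pi'_j$ exactly for $j>s$. If it is $R_s$, then $\Pi$ contains $\pi_j$ exactly for $j<s$, and $\pi'_j$ exactly for $1\le j\le s$. In both cases $T$ has mean zero. If the position is $t$ or $t+1$, then $\Pi$ is $\{\pi_s\}$ or $\{\pi_s^+\}$, and $G=1\ge T$.
\end{IEEEproof}

We now return to $n$ lines. Line $\lambda$ is given the windows at all $t\in I$ with $t\equiv\lambda\pmod\ell$, which are disjoint. The relation $\leadsto$ is applied to arrays row by row. The quantities $Q_\theta$, $P_\theta$, $N_\theta$ are multiplied over the rows, and $\gamma$ is summed. Let $n_t$ be the number of lines having a window at $t$, and let $T_t$, $G_t$, $H_t$ be the sums of $T$, $G$, $H$ over these lines. Put $Z\defeq r^{n(w+2b)}$, so that $Q_\theta\le ZP_\theta$.

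If $\bx\leadsto\by$, then any listing of the pulses of $\by$ in nondecreasing order of position is an output of $\bx$. In particular, different words of a zero-error code cannot lead to the same $\by$. The next lemma exploits the fact that one listing can come from many arrays $\by$.

\begin{lemma}
\label{lem:lym}
For every zero-error code $\code$ and every $\theta$,
\[
\sum_{\bx\in\code}\ \sum_{\hat\by:\,\bx\leadsto\by}Q_\theta(\hat\by)\prod_{t\in I}\sqrt{1+G_t}\le Z .
\]
\end{lemma}
\begin{IEEEproof}
Call two marked arrays equivalent if they differ by flips of movable windows. The weight $Q_\theta$ is constant on each class, and its total is at most $Z$. It therefore suffices to bound the contribution of a class by the weight of that class.

Fix a class, and let $D_t$ be the set of lines with a movable window at $t$. A member of the class is specified by the sets $E_t\subseteq D_t$ of lines whose movable pulse is at $t$ rather than $t+1$. The relation $\leadsto$ restricts each pulse separately. Hence, if $\bx$ leads to some member of the class, the members it leads to are those with
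\[
B_t\subseteq E_t\subseteq D_t\setminus B'_t\quad\text{for all }t,
\]
for certain disjoint sets $B_t,B'_t\subseteq D_t$. All of them have $G_t=|B_t|+|B_t'|$, and they form a fraction $\prod_t2^{-G_t}$ of the class.

Order the sets $D_t$ independently and uniformly at random, and form a list as follows. For $t=1,2,\ldots$, write first the non-movable pulses at position $t$, in a fixed order, and then the movable pulses of $D_t$, in the random order. Suppose that, for every $t$, all of $B_t$ precedes all of $B'_t$. We can then take each $E_t$ to be an initial segment of $D_t$ that contains $B_t$ and misses $B_t'$. The list is ordered by position for the resulting $\by$, so it is an output of $\bx$. This event has probability
\[
\prod_t\binom{G_t}{|B_t|}^{-1}\ge\prod_t2^{-G_t}\sqrt{1+G_t},
\]
by the elementary bound $\binom gj\le2^g/\sqrt{g+1}$. The events belonging to different codewords are disjoint, so these probabilities sum to at most $1$, as required.
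\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The second inequality follows for large $n$ from Theorem~\ref{thm:zero} below, whose proof is independent of this one. For the remaining $n$ it follows from $C_m(n)\ge0$ by increasing $c_2$.

For the first inequality, let $\code$ be a zero-error code, and put $\Delta\defeq\ln Z-\ln|\code|$. Choose $\bx\in\code$ and $\theta$ independently and uniformly, and then draw $\hat\by$ with probability $Q_\theta(\hat\by)/N_\theta(\bx)$ subject to $\bx\leadsto\by$. Given $\bx$ and $\theta$, the rows of $\hat\by$ are independent and are distributed as in Lemma~\ref{lem:local}.

Suppose that a function $F$ satisfies
\[
\sum_{\bx\in\code}\ \sum_{\hat\by:\,\bx\leadsto\by}Q_\theta(\hat\by)e^F\le cZ\quad\text{for every }\theta .
\]
Then $|\code|\,\E[N_\theta(\bx)e^F]\le cZ$, and Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
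\E\ln N_\theta(\bx)+\E F\le\Delta+\ln c .
\end{equation}
By Lemma~\ref{lem:cover}(a), the first term is at least $\frac1b\ln(1+b^{-2})\,\E\gamma(\bx)\ge0$. Applying \eqref{eq:jensen} to Lemma~\ref{lem:lym}, we obtain
\begin{align}
\tfrac12\sum_{t\in I}\E\ln(1+G_t)&\le\Delta, \label{eq:G}\\
\sum_{t\in I}\E H_t\le3b\,\E\gamma(\bx)&\le c_3\Delta . \label{eq:H}
\end{align}

If $F$ depends on $\hat\by$ only, we may take $c=\max_\theta\E_{P_\theta}e^F$, because each $\by$ comes from at most one codeword. Put $Y_t\defeq\tau(\tau n_t/2-T_t)$. By \eqref{eq:mgf} and the independence of the lines, $\E_{P_\theta}\exp\sum_{t\in S}Y_t\le1$ for every $S\subseteq I$. Summing over $S$ shows that $\E_{P_\theta}\exp\sum_t\max(Y_t,0)\le2^{|I|}$. Hence
\begin{equation}
\label{eq:Y}
\sum_{t\in I}\E Y_t\le\Delta,\qquad\sum_{t\in I}\E\max(Y_t,0)\le\Delta+|I| .
\end{equation}

We first show that there is a loss for every $n$. Since $G_t$ is an integer in $[0,n]$, we have $G_t\le\frac32n\ln(1+G_t)$. Lemma~\ref{lem:local} and \eqref{eq:G}--\eqref{eq:Y} therefore give
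\[
\frac{\tau n}{2}\Big\lfloor\frac{|I|}{\ell}\Big\rfloor\le\frac\tau2\sum_tn_t\le\frac\Delta\tau+\sum_t\E T_t\le\Big(\frac1\tau+3n+c_3\Big)\Delta .
\]
Thus, for a constant $c_4>0$,
\begin{equation}
\label{eq:small}
\Delta\ge c_4\lfloor|I|/\ell\rfloor .
\end{equation}

Now let $n\ge\ell$ and $\delta\defeq\tau/(16\ell)$. Then $n_t\ge n/(2\ell)$, so $\tau n_t/2\ge4\delta n$. If $G_t<\delta n$, at least one of the following holds:
\[
Y_t\ge\tau\delta n,\qquad H_t\ge\delta n,\qquad T_t-G_t-H_t\ge\delta n .
\]
We bound the probabilities of the first two events by Markov's inequality, using \eqref{eq:Y} and \eqref{eq:H}. Given $\bx$ and $\theta$, the variable $T_t-G_t-H_t$ is a sum of at most $n$ independent variables with values in $[-3,1]$, and their means are nonpositive by Lemma~\ref{lem:local}. By Chebyshev's inequality, the third event has probability at most $4/(\delta^2n)$. Altogether,
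\[
\sum_{t\in I}\Pr\{G_t<\delta n\}\le c_5\,\frac{\Delta+|I|}{n}.
\]
Substituting in \eqref{eq:G} gives
\[
\Delta\ge\tfrac12\ln(1+\delta n)\Big(|I|-c_5\,\frac{\Delta+|I|}{n}\Big),
\]
and solving for $\Delta$,
\begin{equation}
\label{eq:large}
\frac{\Delta}{|I|}\ge\frac12\ln(1+\delta n)-O\Big(\frac{\ln^2n}{n}\Big).
\end{equation}

Finally, $\ln|\code|=n(w+2b)\ln r-\Delta$, and $|I|/w\to1$ as $w\to\infty$. The first inequality of the theorem follows, with $c_1$ small enough, from \eqref{eq:large} for large $n$ and from \eqref{eq:small} for the finitely many other $n$.
\end{IEEEproof}

We turn to codes of bounded latency. In an input array, call a line \emph{active} at time $i$ if the number of consecutive zeros immediately preceding position $i$ in its row is a multiple of $b$ (possibly $0$). Thus the set of active lines is determined by $X_1,\ldots,X_{i-1}$. An active line is \emph{prompt} if it belongs to $X_i$, \emph{idle} if it belongs to none of $X_i,\ldots,X_{i+m}$, and \emph{late} otherwise. Denote the numbers of prompt, idle and late lines by $e_i$, $z_i$ and $l_i$, and put $a_i\defeq e_i+z_i+l_i$. Call the time $i$ \emph{good} if $l_i\le n^{2/3}$ and $|z_i-qa_i|\le n^{2/3}$. Let
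\[
a^*\defeq\frac n{1+mq},\qquad J\defeq\lceil\ln^2n\rceil+m,
\]
and note that $pqa^*=\sigma^2n$.

\begin{lemma}
\label{lem:stable}
If $i>J$ and the times $i-J,\ldots,i-1$ are good, then $a_i=a^*+O(n^{2/3})$.
\end{lemma}
\begin{IEEEproof}
A line that is inactive at time $j$ was idle or late at one of the $m$ preceding times. Conversely, a line that was idle at one of these times is inactive at $j$, and it was idle at only one of them. So for $i-J+m\le j\le i$,
\[
a_j+q(a_{j-1}+\cdots+a_{j-m})=n+O(n^{2/3}).
\]
The characteristic polynomial $\zeta^m+q(\zeta^{m-1}+\cdots+1)$ does not vanish at $1$, and its product with $\zeta-1$ is $\zeta^b-p\zeta^m-q$. A root with $|\zeta|\ge1$ would satisfy $p\zeta^{-1}+q\zeta^{-b}=1$, which forces $\zeta=1$. All roots therefore lie in the open unit disk, and $a_i-a^*=O(n\varrho^{J}+n^{2/3})$ for some constant $\varrho<1$.
\end{IEEEproof}

Call an array \emph{aligned} if it has pulses on active lines only. Its rows are then prefixes of concatenations of the blocks $1$ and $0^b$, as in the single-line codes of \cite{kp}, and the $h$'th pulse on each line is sent at a time congruent to $h$ modulo $b$.

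\begin{lemma}
\label{lem:separate}
Let $\bx,\bx'$ be aligned arrays with $X_j\ne X'_j$ and $|X_j|=|X'_j|$. Suppose that $X_i=X'_i$ for all $i<j$ with $i\equiv j\pmod b$. Then no prefix of an output of $\bx$ that contains all pulses of $X_j$ is a prefix of an output of $\bx'$.
\end{lemma}
\begin{IEEEproof}
Choose $\lambda\in X_j\setminus X'_j$ and $\lambda'\in X'_j\setminus X_j$. Let the pulse of $\bx$ at time $j$ on line $\lambda$ be the $h$'th on that line, and let the pulse of $\bx'$ at time $j$ on line $\lambda'$ be the $h'$'th on that line. The pulses whose rank is congruent to $j$ are exactly those sent at times congruent to $j$, and before time $j$ these agree in the two arrays. Hence, in $\bx'$, the $h$'th pulse on $\lambda$ is sent at time $j+b$ or later, or not at all. The same is true in $\bx$ of the $h'$'th pulse on $\lambda'$.

A common prefix as in the statement contains the $h$'th occurrence of $\lambda$. In an output of $\bx'$ it must be preceded by the $h'$'th occurrence of $\lambda'$, and in an output of $\bx$ it cannot be.
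\end{IEEEproof}

\begin{theorem}
\label{thm:zero}
For every fixed $m\ge1$, as $n\to\infty$,
\[
nC^{(0)}_m(n)=n\log_2r-\tfrac12\log_2(2\pi\sigma^2n)+o(1).
\]
\end{theorem}
\begin{IEEEproof}
For the direct part, put $z\defeq\lfloor qa^*\rfloor$ and $a\defeq n-mz$, and take all aligned arrays with $z_i=z$ for every $i$. The number $a_i=n-z\min(i-1,m)\ge a$ is the same for all of them, and so is $|X_i|=a_i-z$. Lemma~\ref{lem:separate}, applied at the first time at which two codewords differ, shows that the code has latency $0$. Its size is at least $\binom az^w$. Since $a=a^*+O(1)$ and $z=qa+O(1)$,
\[
\binom az=r^n\binom azp^{a-z}q^z=\frac{(1+o(1))\,r^n}{\sqrt{2\pi\sigma^2n}} .
\]

For the converse, let $\code$ have latency $0$. If two codewords $\bx,\bx'$ first differ at time $i$, then
\begin{equation}
\label{eq:setpair}
X_i\not\subseteq X'_i\cup\cdots\cup X'_{i+m}.
\end{equation}
Otherwise the list of $X_1,\ldots,X_i$, in this order, would be a prefix of an output of $\bx'$ as well as of $\bx$: after time $i-1$, deliver the first outstanding pulse of $\bx'$ on each line of $X_i$, and then all other pulses in the order of sending.

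Let $U_{i,\lambda}$, for $1\le i\le w$ and $0\le\lambda\le n$, be independent and uniform on $[0,1]$. Let $\eta_i(\bx)$ be the maximum of $U_{i,\lambda}$ over the lines that are prompt at time $i$, or $U_{i,0}$ if there are none. It depends on $\bx$ only through $X_1,\ldots,X_i$. Let $\mathcal E_{\bx}$ be the event that, for every $i\le w$, all late lines have $U_{i,\lambda}<\eta_i(\bx)$ and all idle lines have $U_{i,\lambda}>\eta_i(\bx)$.

These events are disjoint. Suppose that $\mathcal E_{\bx}$ and $\mathcal E_{\bx'}$ both occur, where $\bx,\bx'$ first differ at time $i$. Take a line $\lambda\in X_i$ that witnesses \eqref{eq:setpair}, and let $j\le i$ be the last time at which it is active; $j$ is the same for both words. At time $j$ the line is idle in $\bx'$. If $j<i$, it is late in $\bx$, which is impossible because $\eta_j(\bx)=\eta_j(\bx')$. So $j=i$, the line is prompt in $\bx$, and
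\[
\eta_i(\bx')<U_{i,\lambda}\le\eta_i(\bx).
\]
Exchanging the two words gives the opposite strict inequality, a contradiction. Consequently, $|\code|\le\max_{\bx}1/\Pr\{\mathcal E_{\bx}\}$.

The conditions at different times are independent. Integrating over $\eta_i$ shows that the condition at time $i$ has probability $1/\big(\mu_i\binom{a_i}{z_i}\big)$, where $\mu_i\defeq1+l_i/e_i$ if $e_i\ge1$, and $\mu_i\defeq a_i+1$ if $e_i=0$. A prompt line is next active after one step, a late line after at least two steps, and an idle line after $b$ steps. Hence $\sum_i(e_i+2l_i+bz_i)\le n(w+m)$, and
\[
\frac1{\Pr\{\mathcal E_{\bx}\}}\le r^{n(w+m)}\prod_{i=1}^wf_i,
\]
where
\[
f_i\defeq\mu_i\,r^{-l_i}\binom{a_i}{z_i}p^{a_i-z_i}q^{z_i}\le n+1 .
\]

Let $n$ be large. If $i$ is not good, then $f_i\le e^{-n^{1/3}}$, either because of the factor $r^{-l_i}$ or by Hoeffding's inequality. If $i>J$ and the times $i-J,\ldots,i$ are all good, then Lemma~\ref{lem:stable} gives $a_i=a^*+O(n^{2/3})$ and $\mu_i=1+o(1)$. The local limit theorem then gives $f_i\le f^*$, where
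\[
f^*=(1+o(1))(2\pi\sigma^2n)^{-1/2}
\]
does not depend on $\bx$, $i$ or $w$. Every other good time has $f_i\le n^2f^*$, and it is among the first $J$ times or among the $J$ times following one that is not good. Since $e^{-n^{1/3}}n^{2J}\le f^*$, we conclude that $\prod_if_i\le n^{2J}(f^*)^w$. Letting $w\to\infty$ completes the proof.
\end{IEEEproof}

The direct part above is a fixed-weight scheme of the kind introduced by Engelberg and Keren \cite{ek}, and we claim no novelty for it. The converse shows that it is optimal among zero-latency codes to within $o(1)$ bits per transmission. It is not optimal among all codes, because Lemma~\ref{lem:separate} allows the weights of the transmissions to be prescribed out of chronological order.

\begin{theorem}
\label{thm:one}
For every fixed $m\ge1$, as $n\to\infty$,
\[
nC^{(1)}_m(n)\ge nC_m^{(0)}(n)+\frac14\log_2\frac{1+p}{1+p^2}-o(1).
\]
\end{theorem}
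\begin{IEEEproof}
Let $w_0\ge J+m$ and $w>w_0$ be even, with $w_0$ independent of $w$. Fix the first $w_0$ columns of an aligned array so that $z_i=\lfloor qa_i\rfloor$. Continue it at random, letting each active line send a pulse with probability $p$, independently. Let $\code$ be the set of resulting arrays that satisfy, for every odd $i$ with $w_0<i<w$:
\begin{itemize}
\item[(i)] $|X_{i+1}|$ is the integer part of its conditional mean given $X_1,\ldots,X_{i-1}$;
\item[(ii)] $|X_i|$ is the integer part of its conditional mean given $X_1,\ldots,X_{i-1}$ and $X_{i+1}$;
\item[(iii)] the times $i$ and $i+1$ are good.
\end{itemize}
Let $(i,i+1)$ be the first such pair in which two codewords differ. If $X_{i+1}\ne X'_{i+1}$, then (i) and $b\ge2$ allow us to apply Lemma~\ref{lem:separate} with $j=i+1$. Otherwise (ii) allows us to apply it with $j=i$. Hence $\code$ has latency $1$.

Condition on a past $X_1,\ldots,X_{i-1}$ that obeys (i)--(iii). By Lemma~\ref{lem:stable}, $a_i\sim a^*$ and $z_{i-m}\sim qa^*$; here and below all estimates are uniform in the past. Each of the $a_i$ lines active at time $i$ belongs to $X_{i+1}$ with probability $p^2$. Each of the $z_{i-m}$ lines idle at time $i-m$ does so with probability $p$, and no other line does. So $|X_{i+1}|$ is a sum of independent Bernoulli variables with variance
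\[
V_1\sim a^*\big(p^2(1-p^2)+pq^2\big)=\sigma^2n\,(1+p^2).
\]

Now condition on $X_{i+1}$ as well. The lines that are active at time $i$ and belong to $X_{i+1}$ must belong to $X_i$. Each of the other active lines belongs to $X_i$ independently, with probability $pq/(1-p^2)=p/(1+p)$. If the number of these other lines is within $n^{2/3}$ of $(1-p^2)a_i$, the conditional variance of $|X_i|$ is
\[
V_2\sim a^*(1-p^2)\frac p{(1+p)^2}=\frac{\sigma^2n}{1+p}.
\]
By Hoeffding's inequality, given the past alone, the probability that this proviso or (iii) fails is $O(e^{-n^{1/3}})$. By the local limit theorem, (i)--(iii) therefore hold with conditional probability at least
\[
\omega=\frac{1-o(1)}{2\pi\sigma^2n}\sqrt{\frac{1+p}{1+p^2}} .
\]

A single array has probability $\prod_{i>w_0}r^{-(e_i+bz_i)}\le r^{-n(w-w_0-m)}$, because on each line the blocks begun after time $w_0$ cover all times from $w_0+b$ to $w$. Thus
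\[
|\code|\ge r^{n(w-w_0-m)}\,\omega^{(w-w_0)/2}.
\]
Letting $w\to\infty$ and comparing with Theorem~\ref{thm:zero} gives the claim.
\end{IEEEproof}

\begin{corollary}
Under the no switch assumption, $C_1(n)<\log_2\phi$ for every $n$, and
\[
C_1(n)=\log_2\phi-\frac{\log_2n}{2n}+O\Big(\frac1n\Big).
\]
Moreover, with $\Lambda_n\defeq n\log_2\phi-\frac12\log_2n$,
\begin{align*}
\lim_{n\to\infty}\big(nC_1^{(0)}(n)-\Lambda_n\big)&=-0.0510\ldots,\\
\liminf_{n\to\infty}\big(nC_1^{(1)}(n)-\Lambda_n\big)&\ge0.0058 .
\end{align*}
\end{corollary}
\begin{IEEEproof}
For $m=1$ we have $r=\phi$, $\sigma^2=1/(\sqrt5\,\phi^2)$ and $(1+p)/(1+p^2)=\phi^2/\sqrt5$. Substitute these values in Theorems~\ref{thm:main}, \ref{thm:zero} and~\ref{thm:one}.
\end{IEEEproof}

\begin{thebibliography}{11}

\bibitem{ek}
S. Engelberg and O. Keren, ``Reliable communications across parallel asynchronous channels with arbitrary skews,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~2, pp.~1120--1129, 2017.

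\bibitem{kov}
M. Kova\v{c}evi\'c, ``A note on parallel asynchronous channels with arbitrary skews,'' arXiv:1710.09575, 2017.

\bibitem{kp}
M. Kova\v{c}evi\'c and P. Popovski, ``Zero-error capacity of a class of timing channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, pp.~6796--6800, 2014.

\bibitem{kst}
M. Kova\v{c}evi\'c, M. Stojakovi\'c, and V. Y. F. Tan, ``Zero-error capacity of $P$-ary shift channels and FIFO queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017; arXiv:1605.02441.

\bibitem{verhoeff}
T. Verhoeff, ``Delay-insensitive codes---an overview,'' \emph{Distrib. Comput.}, vol.~3, pp.~1--8, 1988.

\bibitem{bb}
M. Blaum and J. Bruck, ``Coding for skew-tolerant parallel asynchronous communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~2, 1993.

\bibitem{shannon}
C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

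\bibitem{lubell}
D. Lubell, ``A short proof of Sperner's lemma,'' \emph{J. Combin. Theory}, vol.~1, p.~299, 1966.

\bibitem{bollobas}
B. Bollob\'as, ``On generalized graphs,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~16, pp.~447--452, 1965.

\bibitem{hoeffding}
W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{pitman}
J. Pitman, ``Probabilistic bounds on the coefficients of polynomials with only real zeros,'' \emph{J. Combin. Theory Ser. A}, vol.~77, pp.~279--303, 1997.

\end{thebibliography}

\end{document}
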